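\documentclass[oneside,a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}{Remark}[section]
\newcommand{\proof}{\noindent\textbf{Proof.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{A short proof of the optimality of band strategies in a risk model with credit and debit interest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Zhu's theorem on optimal dividends in the compound Poisson model with credit interest, debit interest and absolute ruin. The value function is constructed as the fixed point of a contraction that selects the best barrier until the next claim. It is therefore an upper envelope of explicit smooth functions, and the Hamilton--Jacobi--Bellman equation and the bands can be read off from the envelope. We show that a band strategy is optimal for every claim size distribution. It pays no dividends at negative reserves when the force of debit interest exceeds the sum of the claim intensity and the force of discount.
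\end{abstract}

\noindent{\bf Key words} Absolute ruin, band strategy, contraction, dividend optimization, envelope theorem.

\bigskip
\noindent{\bf Mathematics Subject Classification (2020)} 91G05; 93E20; 49L25\\
\noindent{\bf JEL Classification} C61; G22

\section{Introduction}

An insurer that distributes its reserve early loses less to discounting but is ruined sooner. The dividend optimization problem asks for the payment scheme that maximizes the expected discounted dividends up to ruin. When claims form a compound Poisson process, a single barrier need not be optimal. In general the optimal scheme is a band strategy, in which intervals where nothing is paid alternate with intervals where a lump sum is paid.

For the Cram\'er--Lundberg model, \cite{Gerber1969} obtained this result as a limit of discrete problems. \cite{AzcueMuler2005} allowed for reinsurance and derived the bands from a viscosity solution of the Hamilton--Jacobi--Bellman (HJB) equation. \cite{AlbrecherThonhauser2008} extended their method to a reserve that earns interest. \citet[Section 2.4]{Schmidli2008} treated the classical model without viscosity solutions, passing through the problem with bounded dividend rates. \cite{AvramEtAl2015} used stochastic super- and sub-solutions and a recursive construction of the bands for spectrally negative L\'evy processes. These methods are reviewed in \cite{AlbrecherGarcia2022}.

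In the absolute ruin model the insurer may also borrow, as long as the premiums cover the interest on the debt. \cite{Zhu2011} proved that a band strategy is optimal in this model (Theorem 4.2 there), and that under a condition on the debit interest it pays nothing in deficit (Theorem 4.6 there). The proof starts from the dynamic programming principle. It then establishes the viscosity property, a comparison principle and two theorems on strategies with bounded reserve, and finally finds the bands by a case analysis of one-sided derivatives.

In this paper, we prove both theorems without any of those steps. The idea is to optimize only over barriers, but to choose a new barrier after every claim. This defines a contraction, whose fixed point is a maximum of continuously differentiable functions indexed by the barrier. A maximum has the same derivative as the function that attains it, which gives the HJB equation. Whether the best barrier lies below or above the current reserve determines the bands. One verification argument then shows that no other strategy does better. Beyond calculus, we use Banach's fixed point theorem and the compensation formula for Poisson processes. No discretization, smoothing or measurable selection is needed.

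Several ingredients have been used before. Reducing a control problem to the period before the next jump is standard for piecewise-deterministic processes \citep{Davis1993}. \cite{Miao2026} applies this reduction to dividends in renewal models, optimizing over all payment plans before the next claim, and uses the integration by parts that lies behind \eqref{h} below. The closest construction known to us is that of \cite{JiangPistorius2012}, who obtain a contraction for a regime-switching diffusion by maximizing over barriers until the next change of regime. They work with concave functions, for which one barrier is best at all initial reserves. Here the best barrier depends on the reserve, and this dependence produces the bands. The differentiation of a maximum is the classical envelope argument; see \cite{MilgromSegal2002}. The partition into three sets is that of \cite{AzcueMuler2005} and \cite{Zhu2011}, where a first-claim contraction serves to evaluate a band strategy that has already been found.

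Section 2 describes the model. In Section 3, we construct the candidate for the value function and show that it bounds the return of every strategy. In Section 4, we find the bands and prove the two theorems. Section 5 concludes. The Appendix recovers Zhu's characterization of the value function as a unique viscosity solution, which is not needed for the other results.

\section{The model and the optimization problem}

Claims arrive at the epochs $S_1<S_2<\cdots$ of a Poisson process with rate $\lambda$. Their sizes $U_1,U_2,\dots$ are independent of each other and of the epochs, with common distribution function $F$. Claims of size zero can be discarded by lowering $\lambda$, so we take $F(0)=0$. Nothing else is assumed about $F$. Let $p>0$ be the premium rate, $r>0$ the force of credit interest, $\alpha>r$ the force of debit interest and $\delta>r$ the force of discount. Write
\[
a=-\frac p\alpha,\qquad I=[a,\infty),\qquad \ell(x)=x-a,\qquad q=\lambda+\delta,
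\]
and
\[
c(x)=\begin{cases}p+rx,& x\ge0,\\ p+\alpha x,& a\le x<0.\end{cases}
\]
The drift $c$ is Lipschitz, vanishes at $a$ and is positive on $(a,\infty)$. It satisfies $c(x)\le p+rx$ and $c(x)\le\alpha\ell(x)$. Let $\varphi_t(x)$ denote the solution of $\dot y=c(y)$ with $y(0)=x$.

A dividend strategy is a nondecreasing, left-continuous process $L$ with $L_0=0$, predictable for the completed filtration of the claims. The controlled reserve starts from $R_0=x\in I$ and obeys
\begin{equation}\label{dyn}
\dif R_t=c(R_t)\,\dif t-\dif L_t\ \text{ between claims},\qquad
R_{S_i}=(R_{S_i-}-U_i)\vee a .
\end{equation}
A lump sum $L_{t+}-L_t$ moves the reserve from $R_t$ to $R_{t+}$. The strategy is \emph{admissible} if no lump sum exceeds $R_t-a$. Ruin occurs at $T=\inf\{t\ge0:R_t\le a\}$. After $T$ we keep $R=a$ and $L$ constant, so that \eqref{dyn} holds at all times. The return function and the value function are
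\[
V_L(x)=\E_x\left[\int_{[0,T]}e^{-\delta t}\,\dif L_t\right],\qquad
V(x)=\sup_{L\text{ admissible}}V_L(x).
\]

\begin{Remark}\rm
We allow a final payment that takes the reserve exactly to $a$. This is how admissibility is applied in \cite{Zhu2011}, both in Theorem 3.1 and in the optimal strategy of that paper. Forbidding such a payment would not change $V$, since an arbitrarily small fraction of it could be withheld.
\end{Remark}

For a continuous function $f$ on $I$ with $f(a)=0$, define the continuous functions
\[
Kf(x)=\lambda\int_0^\infty f\big((x-u)\vee a\big)\,\dif F(u),\qquad
k_f=qf-Kf-c .
\]
In the notation of \cite{Zhu2011}, $k_f=-\mathcal{G}_f$. The HJB equation of the problem is
\begin{equation}\label{hjb}
\max\big\{1-f'(x),\ c(x)(f'(x)-1)-k_f(x)\big\}=0,\qquad x>a .
\end{equation}

\section{The value function}

In this section, we construct a function $W$ that solves \eqref{hjb} almost everywhere, and we show that $V\le W$. Equality is proved in Section 4.

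Let $\mathcal{H}$ be the set of continuous functions $f$ on $I$ such that $f(a)=0$ and $f-\ell$ is bounded. It is complete for the uniform distance $\|f-g\|$. For $f\in\mathcal{H}$ and $b,x\in I$, define
\begin{equation}\label{h}
h_f=c-q\ell+Kf,\qquad
u^f_b(x)=\int_0^\infty e^{-qt}\,h_f\big(\varphi_t(x)\wedge b\big)\,\dif t,
\end{equation}
and
\[
\mathcal{T}f=\ell+\sup_{b\in I}u^f_b .
\]
Integration by parts shows that $\ell+u_b^f$ is the return from using the barrier $b$ until the first claim and then receiving $f(R_{S_1})$. This motivates the definition but is not used in the proofs.

The function $h_f$ is continuous, $h_f(a)=0$, and
\begin{equation}\label{infty}
h_f(x)\le p+rx-\delta\ell(x)+\lambda\|f-\ell\|\longrightarrow-\infty\qquad\text{as }x\to\infty .
\end{equation}
Hence $h_f$ attains its maximum over $I$ at some point $b_f$.

\begin{Lemma}\label{contraction}
The supremum defining $\mathcal{T}f(x)$ is attained at some $b\in[a,b_f]$, and $\mathcal{T}$ is a contraction of $\mathcal{H}$.
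\end{Lemma}

\proof If $b\ge b_f$, then $h_f(y\wedge b)\le h_f(y\wedge b_f)$ for every $y$, so $u_b^f\le u_{b_f}^f$. The supremum may thus be taken over $[a,b_f]$. By dominated convergence, $u_b^f(x)$ is jointly continuous in $(b,x)$. Therefore the supremum is attained and $\mathcal{T}f$ is continuous. Since $u_a^f\equiv0$ and $u_b^f(a)=0$, we have $0\le\mathcal{T}f-\ell\le h_f(b_f)/q$ and $\mathcal{T}f(a)=0$. So $\mathcal{T}f\in\mathcal{H}$. Finally, $|h_f-h_g|\le\lambda\|f-g\|$ gives $\|\mathcal{T}f-\mathcal{T}g\|\le(\lambda/q)\|f-g\|$, and $\lambda<q$.
\eop

Let $W$ be the fixed point of $\mathcal{T}$. Put $w=W-\ell$, and write $h$, $u_b$, $k$ for $h_W$, $u_b^W$, $k_W$. Then
\[
w=\max_{b\in I}u_b\ge0,\qquad k=qw-h .
\]
We call $b\in[a,b_W]$ a \emph{best barrier for} $x$ if $u_b(x)=w(x)$. Every $x$ has one, by Lemma \ref{contraction}.

Two formulas for $u_b$ will be needed. First, \eqref{h} gives
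\begin{equation}\label{flat}
u_b(x)=h(b)/q\qquad\text{for }x\ge b .
\end{equation}
Taking $b=x$ shows that $w\ge h/q$, that is, $k\ge0$. Second, the flow property gives
\[
u_b(\varphi_s(x))=e^{qs}\int_s^\infty e^{-qt}h(\varphi_t(x)\wedge b)\,\dif t .
\]
For $x>a$, the map $s\mapsto\varphi_s(x)$ is a $C^1$ diffeomorphism of $\mathbb{R}$ onto $(a,\infty)$. Hence $u_b$ is $C^1$ on $(a,\infty)$, and differentiating at $s=0$ yields
\begin{equation}\label{ode}
c(x)\,u_b'(x)=q\,u_b(x)-h(x\wedge b).
\end{equation}

\begin{Theorem}\label{envelope}
The function $W$ is locally Lipschitz on $(a,\infty)$. If $W$ is differentiable at $x>a$ and $b$ is a best barrier for $x$, then
\begin{equation}\label{slope}
W'(x)=1+u_b'(x)=\begin{cases}1,& b\le x,\\ 1+k(x)/c(x),& b>x.\end{cases}
\end{equation}
In particular, $W$ satisfies \eqref{hjb} and $1\le W'\le 1+k/c$ almost everywhere.
\end{Theorem}

\proof By \eqref{ode}, $c\,|u_b'|\le2\max_{[a,b_W]}|h|$ for all $b\in[a,b_W]$. So the maximum $w$ of these functions is locally Lipschitz on $(a,\infty)$. The function $w-u_b$ is nonnegative and vanishes at $x$, so $w'(x)=u_b'(x)$. The second equality in \eqref{slope} follows from \eqref{flat}, \eqref{ode} and $u_b(x)=w(x)$. The last statement follows because $k\ge0$.
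\eop

The next lemma is the verification argument. It applies to $Z=W$ by Theorem \ref{envelope}.

\begin{Lemma}\label{verification}
Let $Z$ be continuous on $I$ and locally Lipschitz on $(a,\infty)$, with $Z(a)=0$ and $1\le Z'\le1+k_Z/c$ almost everywhere. Put $z=Z-\ell$. Under any admissible strategy $L$,
\begin{equation}\label{path}
z(R_t)-z(R_s)\le\int_s^tk_Z(R_v)\,\dif v\qquad\text{if $s<t$ and no claim occurs in $(s,t]$,}
\end{equation}
and for every $t\ge0$,
\begin{equation}\label{mean}
\E_x\left[\int_{[0,t)}e^{-\delta v}\,\dif L_v+e^{-\delta t}Z(R_t)\right]\le Z(x).
\end{equation}
If equality always holds in \eqref{path} under $L$, then it holds in \eqref{mean}. Moreover, $V\le Z$.
\end{Lemma}

\proof The hypotheses imply that $z$ is nondecreasing and that $k_Z\ge0$. So \eqref{path} is clear if $R_t\le R_s$. Suppose that $R_t>R_s$. For $v\in[s,t]$, Gronwall's inequality gives $\ell(R_v)\ge e^{-\alpha(t-v)}\ell(R_t)$, and also $R_v\le\varphi_t(x)$. Thus the path on $[s,t]$ lies in a compact subset of $(a,\infty)$. Let $\Phi$ be a primitive of $k_Z/c$ on $(a,\infty)$. It is nondecreasing and $C^1$, and
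\[
z(R_t)-z(R_s)\le\Phi(R_t)-\Phi(R_s)\le\int_s^t\Phi'(R_v)c(R_v)\,\dif v=\int_s^tk_Z(R_v)\,\dif v .
\]
The first inequality uses $z'\le\Phi'$ and $R_s<R_t$. The second is the chain rule for a path of finite variation, in which the continuous part and the jumps of $L$ contribute nonpositive terms. This proves \eqref{path}.

Adding \eqref{dyn} to \eqref{path}, we obtain the inequality of measures
\[
\dif Z(R_v)+\dif L_v\le(qZ-KZ)(R_v)\,\dif v
\]
between claims. Multiply by $e^{-\delta v}$, integrate by parts and add the jumps at the claims. This gives
\begin{equation}\label{ito}
\int_{[0,t)}e^{-\delta v}\,\dif L_v+e^{-\delta t}Z(R_t)\le Z(x)+M_t,
\end{equation}
where
\[
M_t=\sum_{S_i\le t}e^{-\delta S_i}\big(Z(R_{S_i})-Z(R_{S_i-})\big)-\int_0^te^{-\delta v}(KZ-\lambda Z)(R_{v-})\,\dif v .
\]
Equality in \eqref{path} gives equality in \eqref{ito}. On $[0,t]$ the reserve stays in $[a,\varphi_t(x)]$, where $Z$ is bounded. So $\E_xM_t=0$ by the compensation formula, and \eqref{mean} follows. Since $Z\ge0$, letting $t\to\infty$ gives $V_L(x)\le Z(x)$.
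\eop

\section{The optimal dividend strategy}

In this section, we find the bands and show that the corresponding strategy has return $W$. We then consider negative reserves.

\begin{Definition}\rm
Let
\[
\A=\{x\in I:k(x)=0\},\qquad \B=\{x>a:k(x)>0,\ W'(x)=1\},\qquad \C=I\setminus(\A\cup\B).
\]
A \emph{gap} is a connected component of $I\setminus\A$.
\end{Definition}

Once we know that $V=W$, these are the three sets of \citet[Definition 4.1]{Zhu2011}.

\begin{Lemma}\label{bands}
The set $\A$ is compact and contains $a$. For every gap $(m,n)$ there is a $\sigma\in[m,n]$ such that
\[
W'=1\ \text{ on }(m,\sigma),\qquad W'=1+k/c\ \text{ on }(\sigma,n),
\]
and $\sigma=\infty$ if $n=\infty$. Moreover, $\B\cap(m,n)=(m,\sigma)$.
\end{Lemma}

\proof The function $k$ is continuous, $k(a)=0$, and $k\ge-h\to\infty$ by \eqref{infty}. This proves the first statement.

By Theorem \ref{envelope}, $w$ is nondecreasing. Let $\sigma=\sup\{x\in[m,n):w(x)=w(m)\}$, so that $W'=1$ on $(m,\sigma)$. Take $x\in(\sigma,n)$ and a best barrier $b$ for $x$. If $b\le x$, then by \eqref{flat},
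\[
w(x)=h(b)/q\le w(b)\le w(x).
\]
Equality holds throughout, so $b\in\A$ and hence $b\le m$. Then $w(x)=w(b)\le w(m)$, which contradicts $x>\sigma$. Therefore $x<b\le b_W$.

It follows that $n\le b_W<\infty$ whenever $\sigma<n$. It also follows from \eqref{slope} that $W'=1+k/c$ almost everywhere on $(\sigma,n)$. This holds everywhere on $(\sigma,n)$, because $W$ is locally Lipschitz and $k/c$ is continuous. The right derivative of $W$ thus exceeds $1$ at every point of $(m,n)$ outside $(m,\sigma)$, which proves the last statement.
\eop

So $\B$ is open and contains $(\max\A,\infty)$, and each of its components has its left endpoint in $\A$. The set $\C$ is a union of bounded intervals of the form $[\sigma,n)$ or $(m,n)$, each with its right endpoint in $\A$. This is the band structure described in \citet[Lemma 4.1]{Zhu2011}.

\begin{Definition}\label{strategy}\rm
The band strategy $L^*$ acts as follows.

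(a) If $R_t\in\A$, it pays dividends at the rate $c(R_t)$.

(b) If $R_t\in\B$ lies in the gap $(m,n)$, it pays the lump sum $R_t-m$.

(c) If $R_t\in\C$, it pays nothing.
\end{Definition}

To see that $L^*$ is well defined, put $\beta(x)=x$ on $\A$. In a gap $(m,n)$, put $\beta(x)=m$ for $x\in\B$ and $\beta(x)=n$ for $x\in\C$. The map $\beta:I\to\A$ is nondecreasing, hence Borel. By Lemma \ref{bands}, the rules above amount to using the barrier $\beta(R_{S_i})$ from time $S_i$ until the next claim, where $S_0=0$. That is,
\[
R_t=\varphi_{t-S_i}(R_{S_i})\wedge\beta(R_{S_i}),\qquad S_i<t<S_{i+1}.
\]
The resulting process $L^*$ is adapted, left-continuous and nondecreasing, and it never takes the reserve below $a$. It is therefore admissible.

\begin{Theorem}\label{main}
The band strategy $L^*$ is optimal: $V(x)=V_{L^*}(x)=W(x)$ for all $x\ge-p/\alpha$.
\end{Theorem}

\proof Lemma \ref{verification} gives $V\le W$. Between claims, the reserve under $L^*$ first makes a jump or a climb, unless it is already in $\A$, and then rests. By Lemma \ref{bands}:
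\begin{itemize}
\item a jump from $\B$ to $\A$ takes no time and leaves $w$ unchanged;
\item during a climb through $\C$, the function $w(R_t)$ grows at the rate $c(R_t)w'(R_t)=k(R_t)$;
\item during a rest in $\A$, the function $w(R_t)$ is constant and $k(R_t)=0$.
\end{itemize}
So equality holds in \eqref{path} with $Z=W$, and hence in \eqref{mean}. Since $R_t\le x\vee\max\A$, we have $\E_x[e^{-\delta t}W(R_t)]\to0$. Letting $t\to\infty$ gives $V_{L^*}(x)=W(x)$.
\eop

We now turn to negative reserves.

\begin{Theorem}\label{negative}
If $\alpha>\lambda+\delta$, then $(-p/\alpha,0)\subset\C$. That is, the optimal strategy $L^*$ pays no dividends while the reserve is negative.
\end{Theorem}

\proof On $[a,0]$ we have $h=(\alpha-q)\ell+KW$. Since $W$ is nondecreasing, so is $KW$, and $h$ is strictly increasing on $[a,0]$. Let $x\in(a,0)$. Then $\varphi_t(x)\wedge0\in(x,0]$ for all $t>0$, so
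\[
w(x)\ge u_0(x)>h(x)/q>h(a)/q=0 .
\]
Thus $k(x)>0$, and $(a,0)$ lies in a gap with left endpoint $a$. Also $w(x)>0=w(a)$, so $\sigma=a$ in this gap. By Lemma \ref{bands}, the whole gap lies in $\C$.
\eop

\begin{Remark}\rm
The condition in Theorem \ref{negative}, which is also Zhu's, cannot be dropped. Suppose that $\alpha<\lambda+\delta$, and fix $\gamma\in(\alpha,q)$. Since $KW(x)\le\lambda F(x-a)W(x)$, we have $qW-KW\ge\gamma W$ near $a$. Hence $k\ge(\gamma-\alpha)\ell$ there, and $a$ is the left endpoint of a gap. If $\sigma=a$ in this gap, then $\alpha\ell W'\ge\gamma W$ near $a$. This forces $W=O(\ell^{\gamma/\alpha})$ as $x\downarrow a$, contrary to $W\ge\ell$. So $\sigma>a$, and at reserves close to $a$ the optimal strategy $L^*$ pays out $x-a$ at once.
\end{Remark}

For completeness, we also recover \citet[Theorem 3.6]{Zhu2011}. The definition of a viscosity solution and the proof are in the Appendix.

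\begin{Theorem}\label{viscosity}
The value function is the only viscosity solution of \eqref{hjb} that is continuous on $I$, is locally Lipschitz on $(a,\infty)$, vanishes at $a$ and grows at most linearly.
\end{Theorem}

\section{Conclusion}

We have reproved the optimality of a band strategy in the compound Poisson model with credit and debit interest, together with the absence of dividends in deficit when $\alpha>\lambda+\delta$. Both results follow from writing the value function as the upper envelope of the returns of barriers held until the next claim. The construction also gives an approximation scheme: the iterates $\mathcal{T}^j\ell$ converge uniformly to $V$ at the geometric rate $\lambda/(\lambda+\delta)$, and each step is a maximization over one real parameter.

\section*{APPENDIX}
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}

For a continuous function $Z$ on $I$ with $Z(a)=0$, put
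\[
H_Z(x,\xi)=\max\big\{1-\xi,\ c(x)(\xi-1)-k_Z(x)\big\}.
\]
We call $Z$ a \emph{viscosity solution} of \eqref{hjb} if, for every $x>a$ and every function $\psi$ that is $C^1$ near $x$,
\begin{itemize}
\item $H_Z(x,\psi'(x))\ge0$ when $Z-\psi$ has a local maximum at $x$, and
\item $H_Z(x,\psi'(x))\le0$ when $Z-\psi$ has a local minimum at $x$.
\end{itemize}
This is Definition 3.2 of \cite{Zhu2011}. Local and global extrema give the same notion, since $\psi$ can be altered away from $x$. We use one standard fact \citep[Section 10.1.2]{Evans2010}: a continuous function that is differentiable at $x$ can be touched at $x$ by a $C^1$ function from above, and by another from below.

\bigskip
\noindent{\bf Proof of Theorem \ref{viscosity}.}
(i) We show that $V=W$ is a viscosity solution; the other properties are already known. Suppose that $W-\psi$ has a local minimum at $x$. Then $\psi'(x)$ is at least the upper limit of the left difference quotients of $W$ at $x$, and at most the lower limit of the right ones. By Theorem \ref{envelope} and the continuity of $k/c$, we get $1\le\psi'(x)\le1+k(x)/c(x)$. Hence $H_W(x,\psi'(x))\le0$.

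Suppose that $W-\psi$ has a local maximum at $x$, and let $b$ be a best barrier for $x$. Then $\ell+u_b-\psi$ also has a local maximum at $x$. So $\psi'(x)=1+u_b'(x)$, which equals $1$ or $1+k(x)/c(x)$ by \eqref{flat} and \eqref{ode}. Hence $H_W(x,\psi'(x))\ge0$.

(ii) Let $Z$ be any solution with the stated properties. By the fact quoted above, $H_Z(x,Z'(x))=0$ wherever $Z$ is differentiable. So $Z$ satisfies the hypotheses of Lemma \ref{verification}, and
\begin{equation}\label{two}
Z'\in\{1,\ 1+k_Z/c\}\quad\text{almost everywhere.}
\end{equation}
In particular, $Z$ is nondecreasing and $Z\ge\ell$. Therefore $KZ\le\lambda Z$ and $k_Z\ge\delta\ell-c\to\infty$. The set $\{k_Z=0\}$ is thus compact, and it contains $a$.

Let $(m,n)$ be a component of $\{k_Z>0\}$, and let $\psi$ be a primitive of $1+k_Z/(2c)$ on it. Then $H_Z(x,\psi'(x))<0$, so $D=Z-\psi$ has no local maximum in $(m,n)$. Consequently, if $x<y<y'$ in $(m,n)$ and $D(x)\le D(y)$, then $D(y)<D(y')$. Hence there is a $\sigma\in[m,n]$ such that $D$ decreases on $(m,\sigma)$ and increases on $(\sigma,n)$. By \eqref{two}, $Z'=1$ on $(m,\sigma)$ and $Z'=1+k_Z/c$ on $(\sigma,n)$. These equalities hold almost everywhere, and so everywhere, as in Lemma \ref{bands}.

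If $\sigma<n=\infty$, then $cZ'=qZ-KZ\ge\delta Z$ on $(\sigma,\infty)$. The positive function $Z(x)(p+rx)^{-\delta/r}$ is then nondecreasing for large $x$. As $\delta>r$, this contradicts linear growth. So $\sigma=\infty$ when $n=\infty$.

Thus $Z$ satisfies the hypotheses of Lemma \ref{verification} and the conclusions of Lemma \ref{bands}, with the sets defined from $Z$ and $k_Z$. No other property of $W$ was used in Definition \ref{strategy} or in the proof of Theorem \ref{main}. That proof therefore gives $Z=V$.
\eop

\end{document}
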